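\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tavg}{\theta_{\mathrm{avg}}}

\title{One Step Downhill: A Short Proof of the\\ FedRLHF Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Reinforcement Learning with Human Feedback (FedRLHF) trains a shared policy while each client keeps its feedback private. The main theorem of Fan, Tan, Ong, Wattenhofer and Ooi bounds the expected optimality gap of its averaged iterate. We prove this theorem in a few lines, with its hypotheses and constants unchanged. The hypotheses make the gap a bounded function of the parameters, yet one step against the gradient multiplies the gap by at least $1+\mu/L$. The gap is therefore zero everywhere. So the theorem is true as stated, but its hypotheses admit only constant global objectives. The theorem depends on this degeneracy: it becomes false if the gradients are bounded only on a region containing the optimum and all iterates. For gradients bounded only along the run, we give a separate short proof of a last-iterate guarantee with a smaller learning rate.
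\end{abstract}

\section{Introduction}

Reinforcement Learning with Human Feedback (RLHF) uses human judgments to shape the reward that a policy maximizes~\cite{christiano}. Those judgments are often too sensitive to pool. The FedRLHF framework of Fan et al.~\cite{fan} lets each client take policy gradient steps on its own shaped reward, after which a server averages the parameters. Its central guarantee \cite[Theorem~4.1]{fan} assumes smooth objectives, bounded gradients and the Polyak--\L{}ojasiewicz (PL) condition.

The argument in~\cite{fan} follows the algorithm. It bounds the drift of the local models, estimates the progress of one round, unrolls a recursion and averages over rounds. Some of these steps are incomplete, as we explain in Section~\ref{sec:related}.

We work with the objective $J$ alone. Let $\Delta=\max J-J$ be the optimality gap, and let $L$ and $\mu$ be the smoothness and PL constants. Bounded gradients and the PL condition make $\Delta$ bounded. On the other hand, a step in the wrong direction gives
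\[
\Delta\Bigl(\theta-\tfrac1L\nabla J(\theta)\Bigr)\;\ge\;\Bigl(1+\frac{\mu}{L}\Bigr)\Delta(\theta).
\]
Taking suprema shows that $\sup\Delta=0$, and the theorem follows.

This paper makes two contributions:
\begin{itemize}
\item We prove the FedRLHF convergence theorem at full strength, with no drift estimate, variance computation or recursion (Section~\ref{sec:convergence}). The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main} and uses only elementary calculus.
\item We show that the same inequality fails when the gradient bounds are localized, and we give a replacement that covers nonconstant objectives (Section~\ref{sec:local}). The main proof does not use this material.
\end{itemize}

\section{Background \& Related Work}\label{sec:related}

\textbf{Federated averaging and FedRLHF.}
FedRLHF applies federated averaging~\cite{mcmahan} to policy gradients. Local methods of this kind were analyzed under the PL condition by Haddadpour and Mahdavi~\cite{haddadpour}. With heterogeneous clients and a constant learning rate, their fixed points need not be optimal~\cite{li,pathak}, an effect known as client drift~\cite{scaffold}. More recently, Wang et al.~\cite{wang} analyzed a different, zeroth-order algorithm for federated RLHF.

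The only earlier argument we know for the FedRLHF theorem is the one in \cite[Appendices~A and~B]{fan}. Three of its steps lack justification. It drops a negative term of order $\eta^3\tau^3$ from a lower bound. It sets the expected inner products of different clients' updates to zero, although the updates are not centered. Finally, it bounds the average of the gaps, whereas the theorem concerns the gap at the average and concavity is not assumed.

\medskip\noindent
\textbf{The PL condition and bounded gradients.}
Polyak~\cite{polyak} showed that a gradient step of size $1/L$ multiplies the gap by at most $1-\mu/L$; see also Karimi et al.~\cite{karimi}. Nguyen et al.~\cite{nguyen} observed that bounded gradients contradict strong convexity, because the gap would be bounded and would also grow quadratically away from the unique optimum. Our first step, bounding the gap, is theirs. Their second step does not transfer directly, since a PL function may have an unbounded set of optima. Karimi et al.~\cite[Section~3]{retro} remark that globally bounded stochastic gradients conflict with the PL condition as well.

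The closest result is due to Masiha et al.~\cite[Theorem~2.1]{masiha}. They prove that a function $f$ on $\R^d$ is constant if it is bounded below, has a Lipschitz gradient, and satisfies $f-\inf f\le c\|\nabla f\|^{\alpha}$ everywhere for some $c>0$ and $\alpha\in[1,2)$. They follow the gradient flow in the direction that worsens the objective, invoke global existence for this differential equation, and integrate a differential inequality that blows up in finite time. Our Lemma~\ref{lem:gap} can be deduced from their case $\alpha=1$.

\medskip\noindent
\textbf{What is new here.}
The conflict between the PL condition and bounded gradients is thus known, and the idea of moving in the worsening direction appears in~\cite{masiha}. We add the observation that this conflict settles the FedRLHF theorem, and a proof in which one step and one supremum replace the flow and the blow-up argument. The step is Polyak's computation with its sign reversed. No result cited above is used as a black box.

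\section{Problem Formulation}\label{sec:problem}

We use the setting of~\cite{fan}. Each client $k\in[K]=\{1,\dots,K\}$ has its own Markov decision process with discount factor $\gamma\in[0,1)$. The clients share a family of policies $\pi_\theta$ indexed by $\theta\in\R^d$.

\subsection{Human Feedback and the Global Objective}

Client $k$ has the reward $R_k=R_k^0+\lambda H_k$, where $R_k^0$ is intrinsic, $H_k$ is human feedback and $\lambda>0$. The local and global objectives are
\[
J_k(\theta)=\E_{\pi_\theta}\Bigl[\sum_{n\ge0}\gamma^nR_k(s_n,a_n)\Bigr],
\qquad
J(\theta)=\frac1K\sum_{k=1}^KJ_k(\theta).
\]

\subsection{The FedRLHF Algorithm}

Fix a starting point $\theta_0$, a learning rate $\eta$, and integers $T,\tau\ge1$. Round $t=0,\dots,T-1$ computes
\[
\theta^k_{t,0}=\theta_t,
\qquad
\theta^k_{t,i+1}=\theta^k_{t,i}+\eta\,\hat g^k_{t,i}\quad(0\le i<\tau),
\qquad
\theta_{t+1}=\frac1K\sum_{k=1}^K\theta^k_{t,\tau}.
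\]
Here $\hat g^k_{t,i}=\nabla\hat J_k(\theta^k_{t,i})$ is client $k$'s estimate of its policy gradient. The output is either $\theta_T$ or $\tavg=\frac1T\sum_{t=0}^{T-1}\theta_t$.

\section{Convergence Results}\label{sec:convergence}

\subsection{Assumptions}

These are the six hypotheses of~\cite{fan}, in the same order. As in that paper, they are imposed for \emph{all} $\theta,\theta'\in\R^d$ and all $k\in[K]$. The constants $L$ and $\mu$ are positive.

\begin{assumption}[Smoothness]\label{a:smooth}
$\|\nabla J_k(\theta)-\nabla J_k(\theta')\|\le L\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Gradient bound]\label{a:grad}
$\|\nabla J_k(\theta)\|\le G$.
\end{assumption}

\begin{assumption}[Variance bound]\label{a:var}
$\E\|\nabla\hat J_k(\theta)-\nabla J_k(\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Second moment bound]\label{a:moment}
$\E\|\nabla\hat J_k(\theta)\|^2\le M^2$.
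\end{assumption}

\begin{assumption}[PL condition]\label{a:pl}
$J$ has a maximizer $\theta^*$, and the gap $\Delta(\theta)=J(\theta^*)-J(\theta)$ satisfies $2\mu\,\Delta(\theta)\le\|\nabla J(\theta)\|^2$.
\end{assumption}

\begin{assumption}[Feedback bound]\label{a:feedback}
$|H_k(s,a)|\le H_{\max}$ for every state $s$ and action $a$.
\end{assumption}

\subsection{Convergence and Sample Complexity}

One lemma leads to the theorem. The proofs are in Appendices~\ref{app:lemma} and~\ref{app:main}.

\begin{lemma}[Vanishing Gap]\label{lem:gap}
Assumptions~\ref{a:smooth}, \ref{a:grad} and~\ref{a:pl} imply that $\Delta(\theta)=0$ for every $\theta\in\R^d$.
\end{lemma}

\begin{remark}
The assumptions can be satisfied, even with nonconstant local objectives. For example, take one state, two actions, a logistic policy and two clients with opposite rewards. If $\theta^*$ is required to be the only maximizer, our proof is unchanged and shows that no instance with $d\ge1$ exists.
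\end{remark}

\begin{theorem}[Convergence of FedRLHF; Theorem 4.1 of Fan et al.]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:feedback} hold and let $\eta=1/(L\tau)$. Then
\begin{equation}\label{eq:main}
\E\bigl[J(\theta^*)-J(\tavg)\bigr]
\le\frac{L}{\mu T}\bigl(J(\theta^*)-J(\theta_0)\bigr)
+\frac{G^2+\sigma^2}{2\mu K}
+\frac{L}{\mu}\lambda H_{\max}.
\end{equation}
\end{theorem}

Our proof shows that the left side of~\eqref{eq:main} is zero. This has two consequences:
\begin{enumerate}
\item \textbf{Sample complexity.} Every output has gap at most $\epsilon$, for any $\epsilon>0$. The bound of $O\bigl(L(G^2+\sigma^2)/(\mu^2\epsilon^2)\bigr)$ samples in \cite[Theorem~4.2]{fan} therefore holds too.
\item \textbf{Scope.} The inequality holds for every learning rate and for every other algorithm. Under these assumptions, its three terms carry no information about how rounds, clients or feedback affect learning.
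\end{enumerate}

\section{Analysis under Local Gradient Bounds}\label{sec:local}

A common way to avoid the conflict behind Lemma~\ref{lem:gap} is to bound the gradients only where the algorithm travels. One might hope that a longer proof would give~\eqref{eq:main} under this weaker hypothesis. We show that this is impossible, and then give a bound that does hold. Both proofs are in Appendix~\ref{app:local}.

\subsection{Failure of the Localized Statement}

\begin{theorem}[Local Bounds Do Not Suffice]\label{thm:counter}
There is an instance with $d=1$ and $\eta=1/(L\tau)$ for which~\eqref{eq:main} is false, although Assumptions~\ref{a:smooth}, \ref{a:var}, \ref{a:pl} and~\ref{a:feedback} hold globally and Assumptions~\ref{a:grad} and~\ref{a:moment} hold on an interval containing $\theta^*$ and all local and global iterates.
\end{theorem}

The instance is a quadratic example of client drift, of the kind found in~\cite{li,pathak,scaffold}. It shows that any proof of Theorem~\ref{thm:main} must use a gradient bound at points that the algorithm never visits.

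\subsection{A Guarantee for Nonconstant Objectives}

Write $\xi^k_{t,i}=\hat g^k_{t,i}-\nabla J_k(\theta^k_{t,i})$ for the sampling error.

\begin{assumption}[Bounds along the run]\label{a:run}
For all $t<T$, $i<\tau$ and $k\in[K]$, we have $\E\|\nabla J_k(\theta^k_{t,i})\|^2\le G^2$. Given the history of all clients before step $i$ of round $t$, the errors $\xi^1_{t,i},\dots,\xi^K_{t,i}$ are independent, with mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{theorem}[Last-Iterate Convergence]\label{thm:repair}
Let Assumptions~\ref{a:smooth}, \ref{a:pl} and~\ref{a:run} hold and let $\eta=1/(L\tau\sqrt K)$. Then
\[
\E\,\Delta(\theta_T)\le\exp\Bigl(-\frac{\mu T}{L\sqrt K}\Bigr)\Delta(\theta_0)+\frac{G^2+\sigma^2}{2\mu K}.
\]
\end{theorem}

This compares with~\eqref{eq:main} as follows:
\begin{enumerate}
\item \textbf{Clients.} The $1/K$ term keeps its constant. The price is a learning rate smaller by a factor $\sqrt K$, which controls the drift.
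\item \textbf{Output.} The bound concerns $\theta_T$, so no concavity is needed.
\item \textbf{Feedback.} There is no separate feedback term, since $\lambda H_k$ is already part of $J_k$.
\end{enumerate}

\section{Conclusion and Future Work}

The FedRLHF convergence theorem follows from one step against the gradient, because its hypotheses force the global objective to be constant. With localized gradient bounds the stated inequality fails, but a last-iterate bound holds at a smaller learning rate.

The proof of Lemma~\ref{lem:gap} uses Assumption~\ref{a:grad} only to make $\Delta$ bounded, and bounded rewards have the same effect. An informative theory of federated RLHF with bounded rewards must therefore weaken the global PL condition too. Local or non-uniform gradient domination conditions are natural candidates.

\begin{thebibliography}{99}

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
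On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem{christiano}
P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg and D.~Amodei.
Deep reinforcement learning from human preferences.
\emph{NeurIPS}, 2017.

\bibitem{fan}
F.~X. Fan, C.~Tan, Y.-S. Ong, R.~Wattenhofer and W.-T. Ooi.
FedRLHF: A convergence-guaranteed federated framework for privacy-preserving and personalized RLHF.
\emph{AAMAS}, 2025. Full version: arXiv:2412.15538.

\bibitem{friedlander}
M.~P. Friedlander and M.~Schmidt.
Hybrid deterministic-stochastic methods for data fitting.
\emph{SIAM Journal on Scientific Computing} 34(3), 2012.

\bibitem{haddadpour}
F.~Haddadpour and M.~Mahdavi.
On the convergence of local descent methods in federated learning.
arXiv:1910.14425, 2019.

\bibitem{karimi}
H.~Karimi, J.~Nutini and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
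\emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem{retro}
H.~Karimi, J.~Nutini and M.~Schmidt.
The Polyak--\L{}ojasiewicz paper: A 10-year retrospective.
arXiv:2611.17745, 2026.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
\emph{ICML}, 2020. arXiv:1910.06378.

\bibitem{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang and Z.~Zhang.
On the convergence of FedAvg on non-IID data.
\emph{ICLR}, 2020. arXiv:1907.02189.

\bibitem{masiha}
S.~Masiha, N.~Kiyavash and P.~Thiran.
Sharp first-order lower bounds under $\alpha$-Polyak--\L{}ojasiewicz conditions.
arXiv:2606.28278, 2026.

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
\emph{AISTATS}, 2017.

\bibitem{nguyen}
L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg and M.~Tak\'a\v{c}.
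SGD and Hogwild! Convergence without the bounded gradients assumption.
\emph{ICML}, 2018. arXiv:1802.03801.

\bibitem{pathak}
R.~Pathak and M.~J. Wainwright.
FedSplit: An algorithmic framework for fast federated optimization.
\emph{NeurIPS}, 2020. arXiv:2005.05238.

\bibitem{polyak}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics} 3(4), 1963.

\bibitem{stich}
S.~U. Stich.
Local SGD converges fast and communicates little.
\emph{ICLR}, 2019.

\bibitem{wang}
D.~Wang, Q.~Zhang and L.~Ying.
Efficient federated RLHF via zeroth-order policy optimization.
arXiv:2604.17747, 2026.

\end{thebibliography}

\appendix

\section{Proof of the lemma}\label{app:lemma}

\begin{lemma}[Restatement of Lemma~\ref{lem:gap}]
Assumptions~\ref{a:smooth}, \ref{a:grad} and~\ref{a:pl} imply that $\Delta(\theta)=0$ for every $\theta\in\R^d$.
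\end{lemma}

\begin{proof}
As an average of the $\nabla J_k$, the gradient $\nabla J$ is $L$-Lipschitz and has norm at most $G$. By the PL condition, $S=\sup_\theta\Delta(\theta)$ satisfies $0\le S\le G^2/(2\mu)<\infty$.

The Lipschitz property gives the usual estimate
\begin{equation}\label{eq:taylor}
\bigl|J(\theta+v)-J(\theta)-\langle\nabla J(\theta),v\rangle\bigr|
=\Bigl|\int_0^1\langle\nabla J(\theta+sv)-\nabla J(\theta),v\rangle\,ds\Bigr|
\le\frac L2\|v\|^2 .
\end{equation}
Take $v=-\nabla J(\theta)/L$ and apply the PL condition again. For every $\theta$,
\[
S\;\ge\;\Delta(\theta+v)\;\ge\;\Delta(\theta)+\frac{\|\nabla J(\theta)\|^2}{2L}\;\ge\;\Bigl(1+\frac\mu L\Bigr)\Delta(\theta).
\]
Hence $S\ge(1+\mu/L)S$. Since $0\le S<\infty$, we get $S=0$.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
Let Assumptions~\ref{a:smooth}--\ref{a:feedback} hold and let $\eta=1/(L\tau)$. Then~\eqref{eq:main} holds.
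\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}, $J(\theta^*)-J(\tavg)=0$ on every run. Each term on the right side of~\eqref{eq:main} is nonnegative.
\end{proof}

\section{Proofs of the theorems for local gradient bounds}\label{app:local}

\begin{theorem}[Restatement of Theorem~\ref{thm:counter}]
Theorem~\ref{thm:main} is false for $d=1$ if Assumptions~\ref{a:grad} and~\ref{a:moment} are imposed only on an interval containing $\theta^*$ and all iterates.
\end{theorem}

\begin{proof}
Take one state, real actions, $\gamma=0$, $\pi_\theta=\mathcal N(\theta,1)$ and $H_k=0$, with $H_{\max}=0$. Let $K$ be even. Give half of the clients the reward $a-(a^2-1)/2$ and the other half the reward $-a$. Their objectives are $\theta-\theta^2/2$ and $-\theta$, respectively. Thus $J(\theta)=-\theta^2/4$ and $\theta^*=0$, and Assumptions~\ref{a:smooth} and~\ref{a:pl} hold with $L=1$ and $\mu=1/2$. Use exact gradients, so that $\sigma=0$.

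Let $\tau=2$, $\eta=1/2$ and $\theta_0=-1/3$. The two kinds of client move along
\[
-\tfrac13\to\tfrac13\to\tfrac23
\qquad\text{and}\qquad
-\tfrac13\to-\tfrac56\to-\tfrac43 .
\]
The endpoints average to $-1/3$, so $\theta_t=-1/3$ for all $t$. All iterates lie in $[-2,2]$, where Assumptions~\ref{a:grad} and~\ref{a:moment} hold with $G=M=3$. Inequality~\eqref{eq:main} now reads
\[
\frac1{36}\le\frac1{18T}+\frac9K,
\]
which is false for $T=10$ and $K=1000$.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:repair}]
Let Assumptions~\ref{a:smooth}, \ref{a:pl} and~\ref{a:run} hold and let $\eta=1/(L\tau\sqrt K)$. Then $\E\,\Delta(\theta_T)\le e^{-\mu T/(L\sqrt K)}\Delta(\theta_0)+(G^2+\sigma^2)/(2\mu K)$.
\end{theorem}

\begin{proof}
We treat a round as one inexact gradient step, in the manner of~\cite{friedlander,ajalloeian}, and bound the drift by second moments, as in~\cite{stich,fan}.

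We may assume that $\Delta$ is not identically zero. Taking $v=\nabla J(\theta)/L$ in~\eqref{eq:taylor} and using the PL condition gives $0\le\Delta(\theta+v)\le(1-\mu/L)\Delta(\theta)$ for all $\theta$, so $\mu\le L$. Put
\[
h=\eta\tau=\frac1{L\sqrt K},\qquad
B=\sqrt{G^2+\sigma^2},\qquad
g_t=\frac1{K\tau}\sum_{k,i}\hat g^k_{t,i},\qquad
e_t=g_t-\nabla J(\theta_t).
\]

\textbf{One round.}
We have $\theta_{t+1}=\theta_t+hg_t$ and $Lh\le1$. By~\eqref{eq:taylor},
\[
J(\theta_{t+1})-J(\theta_t)\ge h\langle\nabla J(\theta_t),g_t\rangle-\frac h2\|g_t\|^2
=\frac h2\|\nabla J(\theta_t)\|^2-\frac h2\|e_t\|^2 .
\]
The PL condition turns this into
\begin{equation}\label{eq:round}
\Delta(\theta_{t+1})\le(1-\mu h)\Delta(\theta_t)+\frac h2\|e_t\|^2 .
\end{equation}

\textbf{The error.}
Write $\|X\|_{\mathrm{rms}}=(\E\|X\|^2)^{1/2}$ and split
\[
e_t=\frac1{K\tau}\sum_{k,i}\xi^k_{t,i}
+\frac1{K\tau}\sum_{k,i}\bigl(\nabla J_k(\theta^k_{t,i})-\nabla J_k(\theta_t)\bigr).
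\]
By Assumption~\ref{a:run}, distinct sampling errors have zero expected inner product. The first average therefore has rms norm at most $\sigma/\sqrt{K\tau}\le B/\sqrt{K\tau}$. The same assumption gives $\|\hat g^k_{t,i}\|_{\mathrm{rms}}\le B$, and hence $\|\theta^k_{t,i}-\theta_t\|_{\mathrm{rms}}\le i\eta B$. By Assumption~\ref{a:smooth}, the second average has rms norm at most $L\eta B(\tau-1)/2$. With $u=\tau^{-1/2}$, we obtain
\[
\|e_t\|_{\mathrm{rms}}\le\frac B{\sqrt K}\Bigl(u+\frac{1-u^2}2\Bigr)
=\frac B{\sqrt K}\Bigl(1-\frac{(1-u)^2}2\Bigr)\le\frac B{\sqrt K}.
\]

\textbf{All rounds.}
Take expectations in~\eqref{eq:round} and iterate. Since $0<\mu h\le1$,
\[
\E\,\Delta(\theta_T)\le(1-\mu h)^T\Delta(\theta_0)+\frac{hB^2}{2K}\sum_{j=0}^{T-1}(1-\mu h)^j
\le e^{-\mu hT}\Delta(\theta_0)+\frac{B^2}{2\mu K}.\qedhere
\]
\end{proof}

\end{document}
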